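# Wisdom of Crowds Through Myopic Adaptation: Sharp Rates, Correlated Measurements and Adjustable Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group can estimate an unknown quantity better than any of its members, provided that the individual guesses are pooled with the right weights. Under French–DeGroot averaging, these weights are determined by how much the agents trust themselves and one another. Como, Fagnani and Proskurnikov studied the game in which each agent chooses her self-confidence to minimize the variance of her final estimate. For uncorrelated measurements and fixed relative weights, they proved that randomly ordered best responses approach the set of optimal equilibria.

We strengthen this theorem in scope and in precision. The measurements may have any positive definite covariance matrix, and the agents may also redistribute the weights they give to their neighbors. Every agent's variance still tends to the smallest possible value. Whenever strict Nash equilibria exist, the dynamics converge exponentially fast to a single one. In the original model, convergence holds for every order of activation in which no agent stops updating. For random activation of $n\ge3$ agents in that model we find the exact worst case: stubborn agents survive for $n^2$ steps on average, and the expected fraction of the optimal precision missing after $t$ steps is asymptotic to $\frac{n(n-2)}{2(n-1)t}$.

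## I. Introduction

The wisdom of crowds depends on how individual judgments are aggregated. When they are pooled by repeated averaging over a social network [1], [2], each judgment is weighted by its owner's social power, which need not reflect her expertise. Golub and Jackson [3] showed that a few prominent agents can then destroy collective wisdom. Tian, Wang and Bullo [4] described the allocations of social power that improve it, and Razaq and Altafini [5] extended this description to signed networks and correlated opinions.

A natural question is how a group can reach the best allocation. One answer is to design a distributed algorithm, as do Baković et al. [6] and Tian et al. [7]. Another, due to Como, Fagnani and Proskurnikov [8], [9], is to let each agent adjust her self-confidence in her own interest.

The result closest to ours is [9, Theorem 3]. It assumes that measurements are uncorrelated, relative interpersonal weights are fixed, and a uniformly random agent plays a best response at each step. It states that the self-confidence profile almost surely approaches the segment of strict Nash equilibria, all of which are socially optimal.

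That theorem is proved by compactness. It gives no rate, and convergence to a single equilibrium is observed in [9] only in simulations. The proof also uses a closed formula for the best response that is specific to uncorrelated noise and fixed relative weights. Letting the agents redistribute these weights is proposed as a direction for further study in both [8] and [9].

### Contributions of this paper

We measure inefficiency by the *deficit* $D$, the fraction of the optimal precision that the worst-off agent fails to obtain.

First, we prove convergence for every positive definite covariance matrix $\Sigma$ and for adjustable relative weights, provided that these keep the graph strongly connected and aperiodic (Theorem 1). After a transient of finite mean, the expected deficit is $O(n/t)$, with a constant that depends on $\Sigma$ alone. This holds even if the game has no pure Nash equilibrium. Strict equilibria exist exactly when $\Sigma^{-1}\mathbf 1>0$, and then the profile converges exponentially fast to one of them. For uncorrelated measurements and a start without stubborn agents, the bound is
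$$\mathbb E D(t)\le \frac{n}{n+t},$$
whatever the network, the variances and the initial profile.

Second, in the model of [9] we remove the need for random activation (Theorem 2).

Third, in the same model we determine the worst-case speed of the random dynamics, including the constant (Theorem 3).

We borrow several ideas. From [9] we take the observation that the least precise stubborn agent is willing to give up, and the monotonicity of the maximum used in Theorem 2. Raising one's self-confidence moves the social powers toward a vertex of the simplex, so our one-step estimate follows the pattern of the Frank–Wolfe method [10]. Its linear rate at interior optima [11] and its randomized versions [12] are known. Consensus arguments are applied to a different, continuous-time learning rule in [6]. The quantity $N$ in Lemma 3 is modeled on the degree-weighted average, a standard martingale for linear asynchronous averaging (see, e.g., [13]).

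### Structure of the paper

Section II sets up the game and Section III describes its optimum. Section IV analyzes best responses and equilibria. Section V contains the convergence theorems, and Section VI the examples that make them sharp. Section VII concludes. Two longer proofs are in the appendices.

### Notational conventions

We write $\mathbf 1$ for the all-ones vector, $\delta^i$ for the $i$-th unit vector, $M'$ for the transpose of a matrix and $M_i$ for its $i$-th row. Vector inequalities are entrywise, and $[x]_\pm=\max\{\pm x,0\}$. The norm $\|M\|$ is the largest absolute row sum.

## II. Problem Setup and Preliminary Results

### A. Wisdom of agents and distributed estimation

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. Agent $i$ observes $\theta+\xi_i$, where $\theta$ is an unknown scalar, $\mathbb E\xi=0$, and $\Sigma=\mathbb E[\xi\xi']$ is positive definite. We put $\sigma_i^2=\Sigma_{ii}$ and number the agents so that
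$$\sigma_1^2\ge\dots\ge\sigma_n^2 .$$

Opinions are repeatedly multiplied by a stochastic matrix $W$ with rows
$$W_i=z_i\delta^i+(1-z_i)P_i,\qquad z_i\in[0,1],\quad P_i\in\mathcal P_i .$$
Here $z_i$ is the self-confidence of agent $i$, and $P_i$ is her vector of relative weights. Each $\mathcal P_i$ is a nonempty compact convex set of probability vectors. We assume throughout that every matrix $P$ with rows $P_i\in\mathcal P_i$ is irreducible and aperiodic. For example, the agents may distribute weight freely over the links of a strongly connected aperiodic graph, subject to an arbitrarily small positive minimum per link.

We call the case of diagonal $\Sigma$ and singleton sets $\mathcal P_i$ the *basic model*. It is the model of [9].

Agent $i$ is *stubborn* if $z_i=1$, equivalently $W_i=\delta^i$, and *regular* otherwise. We write $\mathcal S$ for the set of stubborn agents, and call $W$ regular if $\mathcal S=\emptyset$. The following facts are standard; see [9, Lemma 1 and Remark 3].

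**Lemma 1.** *Let $\pi>0$ be the invariant distribution of $P$. The limit $H=\lim_kW^k$ exists.*

*(i) If $\mathcal S=\emptyset$, then $H=\mathbf 1p'$, where $p$ is the invariant distribution of $W$, and $p_i$ is proportional to $\pi_i/(1-z_i)$.*

*(ii) If $\mathcal S\ne\emptyset$, then $H_{ij}$ is the probability that the Markov chain with matrix $P$, started at $i$, first enters $\mathcal S$ at $j$.*

If $\mathcal S=\{i\}$, then $H=\mathbf 1p'$ still holds, with $p=\delta^i$. In all cases the final estimate of agent $i$ is unbiased and has variance
$$v_i(W)=(H\Sigma H')_{ii}.$$

### B. Problem setup

The action of agent $i$ is her row $W_i$, and her cost is $v_i(W)$. Her action set is the convex hull of $\{\delta^i\}\cup\mathcal P_i$, which is compact. A profile $W$ is a Nash equilibrium if every row is a best response to the others. It is strict if every row is the unique best response.

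In the *asynchronous best response dynamics* $W(t)$, one agent is activated at each step, uniformly at random and independently of the past. She replaces her row by a best response.

Proposition 1 will show that ties occur only when some other agent is stubborn. In that situation, if a regular action is optimal, the active agent selects an optimal $P_i$ by any measurable rule and draws $z_i$ independently and uniformly from $[0,1)$. In the basic model this agrees almost surely with the uniform choice from the best response set used in [9].

## III. Pareto-Optimal Profiles

Let $\mu$ be the unique minimizer of $q'\Sigma q$ over probability vectors $q$, and let $V_{\min}=\mu'\Sigma\mu$. The necessary and sufficient optimality condition is $\Sigma\mu\ge V_{\min}\mathbf 1$, with equality on the support of $\mu$. Hence every probability vector $q$ satisfies
$$(q-\mu)'\Sigma(q-\mu)\le q'\Sigma q-V_{\min}. \tag{1}$$
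It also follows that $\mu>0$ if and only if $\Sigma^{-1}\mathbf 1>0$, and that in this case $\mu=V_{\min}\Sigma^{-1}\mathbf 1$.

Since $H$ is stochastic, all costs are at least $V_{\min}$. The deficit of a profile is
$$D=1-\frac{V_{\min}}{\max_iv_i}\in[0,1).$$
By (1), $D=0$ exactly when $H=\mathbf 1\mu'$.

Let $\mathcal W^*$ be the set of regular profiles with $p=\mu$. It is empty unless $\mu>0$. If $\mu>0$, it consists of the profiles with $z_i=1-\alpha\pi_i/\mu_i$, where $0<\alpha\le\min_i\mu_i/\pi_i$. It is then the Pareto frontier, because it contains exactly the profiles that give every agent the cost $V_{\min}$.

Our rates involve the following constants, which depend only on $\Sigma$. Let $\lambda$ be the least eigenvalue of the correlation matrix $(\Sigma_{ij}/(\sigma_i\sigma_j))$, and put
$$\nu_i=\frac{\mu_i^2\sigma_i^2}{V_{\min}},\qquad \kappa=\sum_i\nu_i,\qquad \beta=\frac{\lambda\,\nu_{\min}}{\kappa},\qquad \bar\kappa=\begin{cases}\kappa&\text{if }\mu>0,\\4\kappa&\text{otherwise,}\end{cases}$$
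where $\nu_{\min}=\min_i\nu_i$. If no correlation is negative, then $\kappa\le1$. If $\Sigma$ is diagonal, then $\mu_i=V_{\min}/\sigma_i^2$, so that $\bar\kappa=1$ and $\beta=\mu_{\min}:=\min_i\mu_i$.

## IV. Best-Response Maps and Nash Equilibria

### A. The best response correspondence and its properties

**Proposition 1.** *Fix the actions of all agents other than $i$.*

*(i) Suppose that the set $\mathcal S_{-i}$ of stubborn agents other than $i$ is nonempty. Then $i$ has a best response. The stubborn action costs her $\sigma_i^2$. The cost of a regular action does not depend on $z_i$ and is at most $\max_{j\in\mathcal S_{-i}}\sigma_j^2$.*

*(ii) Suppose that $\mathcal S_{-i}=\emptyset$. Then all agents have the same cost $p'\Sigma p$, whatever $i$ does. The vectors $p$ that $i$ can produce form a compact convex set containing $\delta^i$, and her best response is unique. It is regular if one of these vectors satisfies $(\Sigma p)_i<\sigma_i^2$.*

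*Proof.* (i) By Lemma 1(ii), under a regular action the row $H_i$ is a probability vector supported on $\mathcal S_{-i}$. It does not depend on $z_i$ and is continuous in $P_i$, so a best response exists. Convexity gives $v_i\le\sum_jH_{ij}\sigma_j^2$.

(ii) Let $Q$ be $W$ with row and column $i$ deleted. The other agents are regular and $P$ is irreducible, so every state leads to $i$ under $W$. Hence $I-Q$ is invertible, and $p'W=p'$ gives
$$p_{-i}'/p_i=W_{i,-i}(I-Q)^{-1}.$$
Thus $p$ is the normalization of a nonnegative vector that has $i$-th entry $1$ and depends affinely and injectively on $W_i$. The map $W_i\mapsto p$ is therefore continuous and injective, and its image is compact and convex. Uniqueness follows from the strict convexity of $p'\Sigma p$.

Finally, the derivative of the cost at $\delta^i$ in the direction $p-\delta^i$ is $2((\Sigma p)_i-\sigma_i^2)$. If it is negative, $\delta^i$ is not the minimizer. ∎

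**Proposition 2.** *A best response never increases $D$.*

*Proof.* Let agent $i$ move. If $\mathcal S_{-i}=\emptyset$, she minimizes the common cost. Otherwise the new profile has stubborn agents, and by Proposition 1(i) its largest cost is $\sigma_j^2$ for one of them. If $j\ne i$, agent $j$ had the same cost before the move. If $j=i$, her cost before the move was at least as large. ∎

The next result replaces the compactness argument of [9]. At a regular profile, a superscript $(i)$ denotes the value of a quantity after the best response of agent $i$.

**Proposition 3.** *At every regular profile,*
$$\sum_i\big(D-D^{(i)}\big)\ge D^2/\bar\kappa. \tag{2}$$
*If $\mu>0$, then also*
$$\sum_i\big(D-D^{(i)}\big)\ge \beta D. \tag{3}$$

*Proof.* Let $g(y)=2\,\mathbf 1'y-y'\Sigma y$. For every probability vector $q$ we have $\max_{s\ge0}g(sq)=1/(q'\Sigma q)$. Put
$$V=p'\Sigma p,\qquad y=p/V,\qquad r=\mathbf 1-\Sigma y,\qquad a_i=r_i\sqrt{V_{\min}}/\sigma_i .$$

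For $s\ge0$, the normalization of $y+s\delta^i$ lies on the segment from $p$ to $\delta^i$, so agent $i$ can produce it. Therefore
$$1/V^{(i)}\ge g(y+s\delta^i)=1/V+2sr_i-s^2\sigma_i^2 .$$
Taking $s=[r_i]_+/\sigma_i^2$ gives
$$D-D^{(i)}\ge[a_i]_+^2. \tag{4}$$

By the Cauchy–Schwarz inequality,
$$1-\frac{\mu'\Sigma p}{V}=\mu'r=\sum_i\sqrt{\nu_i}\,a_i\le\Big(\kappa\sum_i[a_i]_+^2\Big)^{1/2}. \tag{5}$$
If $\mu>0$, then $\mu'\Sigma p=V_{\min}$ and the left side equals $D$. In general $\mu'\Sigma p\le\sqrt{V_{\min}V}$, so the left side is at least $1-\sqrt{1-D}\ge D/2$. Together with (4), this proves (2).

Now let $\mu>0$. Then $r'\Sigma^{-1}r=1/V_{\min}-1/V$, so
$$D=V_{\min}\,r'\Sigma^{-1}r\le\lambda^{-1}\sum_ia_i^2 .$$
The sum $\sum_i\sqrt{\nu_i}\,a_i=D$ is nonnegative. If some $a_i$ is negative, it follows that
$$\nu_{\min}\sum_i[a_i]_-^2\le\Big(\sum_i\sqrt{\nu_i}\,[a_i]_-\Big)^2\le\Big(\sum_i\sqrt{\nu_i}\,[a_i]_+\Big)^2\le(\kappa-\nu_{\min})\sum_i[a_i]_+^2 .$$
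Hence $\nu_{\min}\sum_ia_i^2\le\kappa\sum_i[a_i]_+^2$, which also holds when no $a_i$ is negative. Now (3) follows from (4). ∎

### B. The structure of Nash equilibria

**Corollary 1.** *The set of strict Nash equilibria and the set of regular Nash equilibria both equal $\mathcal W^*$. In particular, strict equilibria exist if and only if $\Sigma^{-1}\mathbf 1>0$.*

*Proof.* A regular equilibrium has $D=0$ by (2), so it lies in $\mathcal W^*$. A profile in $\mathcal W^*$ minimizes all costs, and is a strict equilibrium by Proposition 1(ii).

It remains to exclude strict equilibria with stubborn agents. If $\emptyset\ne\mathcal S\ne\mathcal V$, a regular agent can change her self-confidence without changing her cost. If $\mathcal S=\mathcal V$, agent $1$ has a regular best response. ∎

## V. Asynchronous Best Response Dynamics

### A. Convergence in the general model

We first control the period during which stubborn agents are present. The condition
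$$\Sigma_{ij}<\sigma_i^2\qquad\text{for all }i\ne j \tag{6}$$
holds in particular for uncorrelated measurements. Under (6), let $T$ be the first time at which the profile is regular. If (6) fails, let $T$ be the first time at which $\max_iv_i<\sigma_n^2$ or $D=0$.

**Lemma 2.** *(i) Under (6), the profile is regular at all times $t\ge T$. Moreover, $T$ is at most the first time by which the sequence of active agents contains $1,2,\dots,n$ as a subsequence.*

*(ii) If (6) fails, then $\mathbb ET<\infty$. At each time $t\ge T$, either the profile is regular, or $D(t)=0$ and $\mu=\delta^k$ for some $k$.*

*Proof.* (i) Under (6), every $p>0$ satisfies $(\Sigma p)_i<\sigma_i^2$. By Proposition 1(ii), an agent who faces no other stubborn agent chooses a regular action. Thus regular profiles stay regular.

Suppose that $\mathcal S\subseteq\{k,\dots,n\}$ and that an agent $i\le k$ is activated. If $\mathcal S_{-i}=\emptyset$, she chooses a regular action, as just shown. Otherwise she does so by Proposition 1(i) and the tie rule. Hence the inclusion persists, and it improves to $\mathcal S\subseteq\{k+1,\dots,n\}$ when $k$ is activated. Induction on $k$ finishes the proof.

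(ii) See Appendix A. ∎

We can now prove the main convergence result.

**Theorem 1.** *For every positive definite $\Sigma$ and every initial profile, $\mathbb ET<\infty$. Under (6), $\mathbb ET\le n^2$. Moreover:*

*(i) For all $t\ge0$,*
$$\mathbb E D(T+t)\le\frac{\bar\kappa n}{\bar\kappa n+t}.$$
*Almost surely, $H(t)\to\mathbf 1\mu'$ and every agent's cost tends to $V_{\min}$.*

*(ii) If $\Sigma^{-1}\mathbf 1>0$, then*
$$\mathbb E D(T+t)\le(1-\beta/n)^t .$$
*Almost surely, $W(t)$ converges to a strict Nash equilibrium $W^\infty\in\mathcal W^*$, and $\|W(t)-W^\infty\|=O(\varrho^t)$ for every $\varrho\in(\sqrt{1-\beta/n},1)$, with a random implied constant.*

*Both bounds on the deficit also hold conditionally on the history up to time $T$.*

*Proof.* The waiting time in Lemma 2(i) is a sum of $n$ independent geometric variables of mean $n$. With Lemma 2(ii), this gives the claims on $T$.

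(i) Let $d_t$ be the conditional expectation of $D(T+t)$ given the history up to $T$. By Lemma 2, Proposition 2, (2) and Jensen's inequality,
$$d_{t+1}\le d_t-\frac{d_t^2}{\bar\kappa n}\le\frac{d_t}{1+d_t/(\bar\kappa n)} .$$
Since $d_0\le1$, induction gives the bound. As $D(t)$ is nonincreasing, it tends to $0$ almost surely. Applying (1) to the rows of $H(t)$ gives $H(t)\to\mathbf 1\mu'$.

(ii) By (3), $d_{t+1}\le(1-\beta/n)d_t$. Hence $\sum_t\varrho^{-2t}D(T+t)$ has finite expectation, and $D(t)=O(\varrho^{2t})$ almost surely. By (1), $p(t)-\mu=O(\varrho^t)$.

Put $\Lambda(t)=I-W(t)$, and let $i$ be the agent active at a time $t\ge T$. Only row $i$ changes, and $p(t)'\Lambda(t)=p(t+1)'\Lambda(t+1)=0$. Therefore
$$p_i(t+1)\big(\Lambda_i(t+1)-\Lambda_i(t)\big)=-\big(p(t+1)-p(t)\big)'\Lambda(t).$$
Since $\mu>0$, this yields
$$\|\Lambda(t+1)-\Lambda(t)\|\le\epsilon_t\|\Lambda(t)\|,\qquad \epsilon_t=\frac{\|p(t+1)-p(t)\|_1}{\min_jp_j(t+1)}=O(\varrho^t). \tag{7}$$
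As $\|\Lambda(t)\|\le2$, the sequence $W(t)$ converges at rate $O(\varrho^t)$. Its limit $W^\infty$ is a profile because the action sets are closed.

The costs are discontinuous at profiles with stubborn agents, so we must still show that $W^\infty$ is regular. For large $t_0$, (7) gives
$$\|I-W^\infty\|\ge\|\Lambda(t_0)\|\prod_{t\ge t_0}(1-\epsilon_t)>0 .$$
Also $\mu'W^\infty=\mu'$, and hence $\mu'H(W^\infty)=\mu'$. If $W^\infty$ had stubborn agents, Lemma 1(ii) would force $\mu$ to be supported on them. Since $\mu>0$, all agents would be stubborn and $W^\infty=I$, a contradiction. So $W^\infty$ is regular with invariant distribution $\mu$. ∎

By Corollary 1, the hypothesis of (ii) is necessary for convergence to a strict equilibrium.

**Corollary 2.** *For uncorrelated measurements, $\mathbb ED(t)\le n/(n+t)$ from every regular initial profile, and $\mathbb ED(t)\le(n+n^2)/(n+t)$ from every initial profile.*

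*Proof.* Condition on the history up to $T$. If $T\le t$, the expected deficit is at most $n/(n+t-T)\le(n+T)/(n+t)$. If $T>t$, the last expression exceeds $1$. Now take expectations. ∎

### B. Arbitrary activation orders

For the rest of this section we work in the basic model. At a regular profile, put
$$b_i=\frac{\pi_i}{\mu_i},\qquad w_i=\frac{b_i}{1-z_i}\in[b_i,\infty),\qquad A=\sum_i\mu_iw_i,\qquad L=\frac1A\sum_i\mu_iw_i^2 .$$
Then $p_i=\mu_iw_i/A$, and the common cost is $V_{\min}L/A$. The vector $r$ of Proposition 3 becomes $r_i=1-w_i/L$. Expanding the squares shows that
$$D=1-\frac AL=\sum_i\mu_ir_i=\sum_i\mu_ir_i^2=\min_{\ell>0}\sum_i\mu_i\Big(1-\frac{w_i}\ell\Big)^2. \tag{8}$$

Let $L_{-i}=\sum_{j\ne i}\mu_jw_j^2\big/\sum_{j\ne i}\mu_jw_j$, so that
$$L=p_iw_i+(1-p_i)L_{-i}. \tag{9}$$
The derivative of $L/A$ with respect to $w_i$ has the sign of $w_i-L_{-i}$. This recovers the best response of [9, Proposition 3], and with (9) it gives
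$$w_i^{(i)}=\max\{b_i,L_{-i}\},\qquad L_{-i}\le L^{(i)}\le w_i^{(i)}. \tag{10}$$
Relations (8)–(10) are preserved if $b$ and $w$ are multiplied by the same positive constant.

**Theorem 2.** *In the basic model, take any initial profile and any activation order in which every agent appears infinitely often. Let best responses be selected arbitrarily, except that the stubborn action is played only when it is the unique best response. Then $z(t)$ converges to a single Pareto-optimal strict Nash equilibrium.*

*More precisely, divide time into consecutive rounds, in each of which every agent is active at least once. After $n$ rounds the profile is regular. Each later round multiplies $\max_iw_i-\min_iw_i$ by at most $1-\mu_{\min}$.*

*Proof.* The proof of Lemma 2(i) uses only the stated tie rule, so the profile is regular from the end of round $n$ on.

Let $M(t)=\max_iw_i(t)$ and $m(t)=\min_iw_i(t)$. We have $b_i\le w_i$, and $L_{-i}$ is a weighted average of the other coordinates. By (10), $M$ is therefore nonincreasing and $m$ is nondecreasing.

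Consider a later round, from time $s$ to time $s'$. Let $t\in(s,s']$ be the time just after the last update of agent $i$ in this round. By (10) and (8),
$$w_i(s')=w_i(t)\ge L(t)\ge A(t)\ge\mu_{\min}M(s')+(1-\mu_{\min})m(s).$$
Minimizing over $i$ gives
$$M(s')-m(s')\le(1-\mu_{\min})\big(M(s')-m(s)\big)\le(1-\mu_{\min})\big(M(s)-m(s)\big).$$
So all $w_i(t)$ converge to a common finite limit $\ell\ge\max_ib_i$. Then $z_i(t)\to1-\pi_i/(\ell\mu_i)$, which defines a profile in $\mathcal W^*$. ∎

The tie rule cannot be dropped, since the agents could otherwise remain forever at one of the non-strict equilibria found in [9].

### C. The exact worst-case rate

Every fixed instance of the basic model converges exponentially, but the exponent can be arbitrarily small. We therefore consider the worst case under random activation,
$$\mathcal D_n(t)=\sup\mathbb ED(t),$$
where the supremum is over all networks, variances and initial profiles with $n$ agents. For $n\ge3$ put
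$$\omega_n=\frac{n-2}{n-1},\qquad c_n=\frac2{n\omega_n}.$$

Slow convergence comes from agents who have too much social power even at zero self-confidence. We separate their contribution to $D$ from the remainder $R$ by setting
$$F(\ell)=\sum_i\mu_i\Big[\frac{b_i}\ell-1\Big]_+^2,\qquad R=D-F(L).$$
The term $F(L)$ decreases only when $L$ grows. We track this growth through
$$N=\sum_i\mu_i(1-\mu_i)w_i,\qquad \omega=\sum_i\mu_i(1-\mu_i).$$

**Lemma 3.** *At every regular profile of the basic model:*

*(a) $\sum_i(D-D^{(i)})\ge R\ge\sum_i\mu_i[r_i]_+^2$;*

*(b) $|N-\omega L|\le L\sqrt R$;*

*(c) $\sum_i(N^{(i)}-N)\ge\sum_i\mu_iL^{(i)}D^{(i)}$;*

*(d) if $D>0$, then $L^{(i)}\ge L(1-R/D)$ for all $i$.*

*Along every trajectory with a regular initial profile:*

*(e) $D(t)\le D(0)L(0)^2/L(t)^2+R(t)$.*

*Proof.* (a) Agent $i$ may choose $w_i=\max\{b_i,L\}$. Taking $\ell=L$ in (8) gives
$$D^{(i)}\le D-\mu_ir_i^2+\mu_i[b_i/L-1]_+^2 .$$
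Summing over $i$ proves the first inequality. The second follows from $[b_i/L-1]_+\le[r_i]_-$.

(b) Let $s=\sum_i\mu_i[r_i]_+$. By (8), $\sum_i\mu_i[r_i]_-=s-D\le s$. By (a) and Cauchy–Schwarz, $s\le\sqrt R$. The claim follows from $N-\omega L=-L\sum_i\mu_i(1-\mu_i)r_i$.

(c) Since $A^{(i)}-A=\mu_i(w_i^{(i)}-w_i)$, we have
$$N^{(i)}-N=(1-\mu_i)(A^{(i)}-A)=\mu_i\big(w_i^{(i)}-A^{(i)}\big)+\mu_i(A-w_i).$$
The terms $\mu_i(A-w_i)$ sum to zero. By (10) and (8), $w_i^{(i)}-A^{(i)}\ge L^{(i)}-A^{(i)}=L^{(i)}D^{(i)}$.

(d) By (10) it suffices to bound $L_{-i}$. If $r_i\ge0$, then $L_{-i}\ge L$ by (9). If $r_i<0$, agent $i$ does not contribute to $s$, so $s^2\le(1-\mu_i)R$. Using Cauchy–Schwarz and $s\ge D$,
$$L_{-i}\ge\frac{\sum_{j\ne i}\mu_jw_j}{1-\mu_i}\ge L\Big(1-\frac s{1-\mu_i}\Big)\ge L\Big(1-\frac Rs\Big)\ge L\Big(1-\frac RD\Big).$$

(e) If $L(t)\le L(0)$, the claim follows from $D(t)\le D(0)$ and $R(t)\ge0$. Otherwise, note that $\ell^2F(\ell)=\sum_i\mu_i[b_i-\ell]_+^2$ is nonincreasing in $\ell$. Hence $L(t)^2F(L(t))\le L(0)^2F(L(0))\le L(0)^2D(0)$. ∎

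Inequality (2) guarantees an expected gain of $D^2/n$ per step. Over long windows, Lemma 3 improves this to almost $c_nD^2$.

**Lemma 4.** *Let $n\ge3$, let $J\ge12n$ be an integer, and put $K=J^2$. There is $d_0=d_0(n,J)>0$ such that, in every instance of the basic model and from every regular profile with $D(0)=d\le d_0$,*
$$d-\mathbb ED(K)\ge(c_nK-23J)\,d^2 .$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *In the basic model with $n\ge3$ agents and random activation,*
$$\lim_{t\to\infty}t\,\mathcal D_n(t)=\frac{n(n-2)}{2(n-1)} .$$
*The largest possible value of $\mathbb ET$ is exactly $n^2$.*

*Proof.* The lower bounds are given by Examples 1 and 2 below, and $\mathbb ET\le n^2$ is part of Theorem 1. It remains to show that $\limsup_t t\,\mathcal D_n(t)\le1/c_n$.

Take $J,K,d_0$ as in Lemma 4, and let $C=c_nK-23J$. This is positive because $c_n\ge2/n$. The function
$$h(d)=\frac{Cd^2}{1+Cnd/d_0}$$
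is convex on $[0,\infty)$ and satisfies $h(d)\le\min\{Cd^2,\ dd_0/n\}$. From any regular profile with deficit $d$ we have $\mathbb ED(K)\le d-h(d)$. This follows from Lemma 4 if $d\le d_0$, and from (2) and Proposition 2 if $d>d_0$.

Fix a regular initial profile and put $e_k=\mathbb ED(kK)$. The Markov property and Jensen's inequality give $e_{k+1}\le e_k-h(e_k)$. As long as $e_{k+1}>0$, it follows that
$$\frac1{e_{k+1}}-\frac1{e_k}\ge\frac{h(e_k)}{e_k^2}=\frac C{1+Cne_k/d_0}.$$
By Corollary 2, $e_k\le n/(n+kK)$. Summing, we obtain $e_k\le(1+o(1))/(Ck)$, uniformly over instances and regular initial profiles. By monotonicity, $\mathbb ED(t)\le(1+o(1))K/(Ct)$ with the same uniformity.

For an arbitrary initial profile, restart the dynamics at time $s=\lceil\sqrt t\,\rceil$. By Lemma 2(i), $T$ is bounded by a sum of $n$ geometric variables of mean $n$, so $\mathbb P(T>s)=o(1/t)$ uniformly. Hence $\limsup_t t\,\mathcal D_n(t)\le K/C$, and $K/C\to1/c_n$ as $J\to\infty$. ∎

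## VI. Examples

**Example 1 (stubbornness lasts $n^2$ steps).** In the basic model, let $\sigma_1^2>\dots>\sigma_n^2$ and $P_{ii}=P_{i,i-1}=1/2$, with indices taken modulo $n$. Start with all agents stubborn.

Suppose that $\mathcal S=\{k,\dots,n\}$. An agent $i>k$ stays stubborn, since a regular action would cost her $\sigma_{i-1}^2>\sigma_i^2$. An agent $i\le k$ chooses a regular action, by the proof of Lemma 2(i). Thus $\mathcal S$ changes only when $k$ is activated, and it then loses $k$. So $T$ is a sum of $n$ geometric variables of mean $n$, and $\mathbb ET=n^2$.

**Example 2 (a poorly informed agent with too much power).** Let $n\ge3$, $0<\eta\le1/n$ and $0<a<1$. Put $\mu_1=\eta$ and $\mu_i=(1-\eta)/(n-1)$ for $i>1$, and take $\sigma_i^2=1/\mu_i$. Let $P=\mathbf 1\pi'$, with $\pi$ proportional to $(\mu_1,a\mu_2,\dots,a\mu_n)$, and start from $z(0)=0$. After rescaling,
$$b=w(0)=(1,a,\dots,a).$$

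By (9), (10) and induction, at all times $w_1=1$ and $a\le w_i\le L<1$ for $i>1$. Indeed, agent $1$ never moves because $L_{-1}<1$, while an agent $i>1$ moves to $w_i^{(i)}=L^{(i)}=L_{-i}\in[L,1)$.

Taking $\ell=a$ in (8) gives $D(0)\le\eta(1/a-1)^2$. Suppose that this is at most some $\varepsilon<\omega_n$, and put $\gamma=1/(\omega_n-\varepsilon)$. Then $A\ge(1-\varepsilon)L$ at all times, so
$$p_1\le\frac{\eta}{(1-\varepsilon)L},\qquad p_i\le\frac1{(n-1)(1-\varepsilon)}\quad(i>1).$$
Since $\sum_{i>1}p_i(L-w_i)=p_1(1-L)$, equation (9) gives
$$\sum_i\big(L^{(i)}-L\big)=\sum_{i>1}\frac{p_i(L-w_i)}{1-p_i}\le\gamma\eta\,\frac{1-L}{L}. \tag{11}$$
All terms in these sums are nonnegative.

Now fix $\varepsilon\in(0,\omega_n)$ and take $\eta=\varepsilon a^2$ with $a$ small. Then $D(0)\le\varepsilon$ and $L(0)\le(1+\varepsilon)a$. By (11) and $L\ge a$,
$$\sum_i\big((L^{(i)})^2-L^2\big)\le2\gamma\eta+(\gamma\eta/a)^2=\eta(2\gamma+\gamma^2\varepsilon).$$
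Therefore
$$\frac{\mathbb E[L(t)^2]}{\eta}\le\frac{(1+\varepsilon)^2}\varepsilon+(2\gamma+\gamma^2\varepsilon)\frac tn .$$
By (8), $D\ge\eta(1/L-1)^2\ge\eta/L^2-2\varepsilon a$. Applying Jensen's inequality and letting $a\to0$ with $t$ fixed, we get
$$\mathcal D_n(t)\ge\Big(\frac{(1+\varepsilon)^2}\varepsilon+(2\gamma+\gamma^2\varepsilon)\frac tn\Big)^{-1}.$$
Letting $t\to\infty$ and then $\varepsilon\to0$ yields $\liminf_t t\,\mathcal D_n(t)\ge n\omega_n/2$, as claimed in Theorem 3.

The same family shows that the exponent $\mu_{\min}/n$ in Theorem 1(ii) is optimal up to an absolute constant. Take $a=3/4$ and any $\eta\le1/n$, so that $\mu_{\min}=\eta$. We may use $\varepsilon=1/27$, which gives $\gamma/a<3$. By (11), $\mathbb E[1-L(t)]\ge(1-L(0))(1-3\eta/n)^t$. Since $D\ge\eta(1-L)^2$,
$$\mathbb ED(t)\ge\eta\,(1-L(0))^2\,(1-6\mu_{\min}/n)^t .$$

**Example 3 (optimal learning without an equilibrium).** Let
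$$\Sigma=\begin{pmatrix}4&2&1\\2&2&0\\1&0&1\end{pmatrix}.$$
Then $\mu=(0,1/3,2/3)$ and $V_{\min}=2/3$. For any admissible sets $\mathcal P_i$, the game has no pure Nash equilibrium:

- Regular equilibria are excluded by Corollary 1.
- If $|\mathcal S|\ge2$, the stubborn agent with the largest variance gains by becoming regular.
- If $\mathcal S=\{1\}$ or $\mathcal S=\{2\}$, agent $3$ gains by becoming stubborn.
- If $\mathcal S=\{3\}$, her unique best response is regular, because $(\Sigma p)_3=1-p_2<1$ for $p>0$.

Nevertheless, by Theorem 1, all three variances tend to $2/3$ almost surely.

## VII. Conclusions and Future Works

Myopic best responses lead a group to the best estimate that averaging can deliver, for every positive definite covariance matrix and with adjustable relative weights. The profile settles at a single strict equilibrium whenever one exists. In the model of [9], random activation is not needed for convergence, and the worst-case speed under random activation is now known with its constant.

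Two questions remain open. We assumed that redistributing weights cannot disconnect the graph, so the game in which agents may delete any of their links is not covered. Also, when (6) fails, our bound on $\mathbb ET$ depends on the network and on $\Sigma$, and we have not determined its true order.

## Appendix A. Proof of Lemma 2(ii)

By Proposition 2, the property defining $T$ persists after $T$. If $\max_iv_i<\sigma_n^2$, no agent is stubborn. If $D=0$ and agent $k$ is stubborn, then $\mu=H_k=\delta^k$. This proves the second claim.

For the first, it suffices to show that from any profile the property defining $T$ is reached within $2n+1$ steps, with probability bounded below by a positive constant. We exhibit a suitable sequence of activations.

*Step 1.* While $|\mathcal S|\ge2$, activate the stubborn agent of smallest index. She becomes regular by Proposition 1(i) and the tie rule. After at most $n-1$ steps, $|\mathcal S|\le1$.

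*Step 2.* If $\mathcal S=\emptyset$, activate agent $n$. Her best response is unique, so either the common cost is now below $\sigma_n^2$ and we are done, or $\mathcal S=\{n\}$. If instead $\mathcal S=\{k\}$ with $\sigma_k^2>\sigma_n^2$, activate $n$, who becomes stubborn, and then $k$, who becomes regular. After at most two steps we may therefore assume that $\mathcal S=\{k\}$ with $\sigma_k^2=\sigma_n^2$.

*Step 3.* If $\mu=\delta^k$, then $D=0$ and we are done. Otherwise $\delta^k$ violates the optimality condition, so $\Sigma_{kj}<\sigma_k^2$ for some $j\ne k$.

Activate each agent $l\ne k$ once. A regular action costs her $\sigma_k^2\le\sigma_l^2$, so she stays regular and redraws $z_l$ uniformly. For any $\eta\in(0,1)$, with probability at least $\eta2^{-n}$ we obtain $z_j\ge1-\eta$ and $z_l\le1/2$ for all $l\ne j,k$.

On this event, let $p$ be produced by any regular action of $k$. By Lemma 1(i), $(\Sigma p)_k-\sigma_k^2$ has the sign of
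$$\sum_{l\ne k}\frac{\pi_l}{1-z_l}\big(\Sigma_{kl}-\sigma_k^2\big),$$
and this sum is at most
$$2\max_l|\Sigma_{kl}-\sigma_k^2|-\frac{\pi_j}{\eta}\big(\sigma_k^2-\Sigma_{kj}\big).$$
The entries of $\pi$ are positive and continuous on the compact set of admissible matrices $P$, so they are bounded away from zero. We can thus fix $\eta$, depending only on $\Sigma$ and the sets $\mathcal P_i$, so that the last expression is negative.

Finally, activate $k$. By Proposition 1(ii) her unique best response is regular, so the common cost falls below $\sigma_k^2=\sigma_n^2$.

The whole sequence has at most $2n+1$ steps and occurs with probability at least $\eta2^{-n}n^{-2n-1}$. ∎

## Appendix B. Proof of Lemma 4

Write $c=c_n$, and note that $\omega_n\ge1/2$ and $nc\le4$. Rescale so that $L(0)=1$. Throughout, $d$ is small in terms of $n$ and $J$, and implied constants depend only on $n$ and $J$. We may assume that $d>0$ and
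$$d-\mathbb ED(K)\le cKd^2, \tag{12}$$
since otherwise there is nothing to prove.

*Step 1: estimates along every trajectory.* By Lemma 3(a) and (12),
$$\sum_{t<K}\mathbb ER(t)\le ncKd^2\le4J^2d^2. \tag{13}$$
Each activation sequence of length $K$ has probability $n^{-K}$, and both $R(t)$ and $d-D(t)$ are nonnegative. Hence (12) and (13) imply that, along every such sequence and for all $t<K$,
$$R(t)=O(d^2),\qquad D(t)=d+O(d^2).$$
Lemma 3(d) then gives $L(t)\ge1-O(d)$. Lemma 3(e) gives $L(t)^{-2}\ge(D(t)-R(t))/d\ge1-O(d)$. Thus
$$L(t)=1+O(d)\qquad(t<K). \tag{14}$$

*Step 2: one optimal weight is small.* By (3) and (12), $\mu_{\min}d/n\le cKd^2$, so $\mu_{\min}=O(d)$. Applying Cauchy–Schwarz to the other $n-1$ weights,
$$\omega=1-\sum_i\mu_i^2\le1-\frac{(1-\mu_{\min})^2}{n-1}=\omega_n+O(d). \tag{15}$$

*Step 3: growth of $L$.* By (13), there is a deterministic time $t\in[K-J,K)$ with $\mathbb ER(t)\le4Jd^2$. Also, both $\sqrt{R(0)}$ and $\mathbb E\sqrt{R(t)}$ are at most $2Jd$. By Lemma 3(c) and Step 1,
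$$\mathbb EN(t)-N(0)\ge td/n-O(d^2).$$
Applying Lemma 3(b) at times $0$ and $t$, together with (14), we obtain
$$\omega\,\mathbb E[L(t)-1]\ge(t/n-4J)d-O(d^2).$$
Since $J\ge12n$, we have $t/n-4J\ge J$, so the right side is positive for small $d$. By (15),
$$\mathbb E[L(t)-1]\ge\frac{t/n-4J}{\omega_n}\,d-O(d^2).$$

*Step 4: decrease of $D$.* By (14), $1-L(t)^{-2}=2(L(t)-1)+O(d^2)$. Proposition 2 and Lemma 3(e) now give
$$\begin{aligned}d-\mathbb ED(K)&\ge d\,\mathbb E\big[1-L(t)^{-2}\big]-\mathbb ER(t)\\&\ge\Big(ct-\frac{8J}{\omega_n}-4J\Big)d^2-O(d^3)\\&\ge(cK-22J)d^2-O(d^3).\end{aligned}$$
The last line uses $t\ge K-J$, $c\le2$ and $\omega_n\ge1/2$. For $d\le d_0(n,J)$ the error term is at most $Jd^2$, which proves the lemma. ∎
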